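# MULTICLASS PROJECTED CALIBRATION: MINIMAX AUDITING RATES AND OPTIMAL GRADIENT CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence that a classifier is calibrated can come from its empirical calibration score or from a small cross-entropy gradient. We show that, for projected smooth calibration, the better of these two audits is optimal among all tests. With $K$ classes, projection budget $1\le m\le K$, and $n$ observations, the smallest detectable calibration error is, up to universal constants,

$$\min\left\{1,\ \sqrt{\frac{mK}{n}},\ \frac{\log(1+\sqrt{m/\ell})}{\ell}\right\},\qquad \ell=\log\left(e+\frac{\min\{n,K\}^3}{K^2}\right).$$

The empirical score attains the second term. The gradient of a linear head on explicit Laplace-kernel features attains the third, for all budgets at once. For the unrestricted metric, testing and estimation to small accuracy $\alpha$ therefore both require $\Theta(K^2/\alpha^2)$ observations. For a fixed budget the two tasks separate: the detectable error vanishes exactly when $n\gg K^{2/3}$, and the estimation error vanishes exactly when $n\gg K/\log K$. Our lower bound hides a different third-order parity in each pair of classes and masks it with a second parity at a finer scale.

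## 1 INTRODUCTION

Full multiclass calibration is too expensive to verify when there are many classes. Projected smooth calibration (Gopalan et al., 2024) is a tractable relaxation that tests each class residual against Lipschitz functions of one-dimensional projections of the prediction.

Anonymous (2027) studies two kinds of evidence for this property. The empirical score on held-out data fluctuates at scale $\sqrt{mK/n}$, up to a logarithm. The cross-entropy gradient of a linear head controls calibration up to a representation error. That work leaves minimax estimation open, and neither of its analyses limits what a different procedure could do. We therefore ask: *how much evidence of calibration does a finite sample contain, and do these two audits extract all of it?*

One might expect much better audits to exist, since testing a distribution is often quadratically cheaper than learning it. For example, the calibrated construction of Anonymous (2027) has $K^2$ possible observations. At full budget its empirical score needs about $K^2$ samples to become small, although an identity test for that distribution needs only $O(K)$. We determine when such savings survive in the worst case. There are three contributions.

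**The minimax testing rate for all parameters (Theorem 3).** We determine the smallest detectable error for every $n$, $K$, and $m$, with no logarithmic gap and no distributional assumption. If $m$ is a positive power of $K$, testing has the same rate as estimation. If $m=1$, the detectable error stays at order $(\log K)^{-3/2}$ throughout $K^{2/3+c}\le n\le K\log^3K$, for any fixed $c>0$, and only then begins to decay as $\sqrt{K/n}$.

**An optimal gradient certificate (Theorem 2).** We give one explicit feature map whose held-out gradient bounds the population calibration error for all budgets. The bound is computable in polynomial time and can vanish when most classes never appear in the sample. It attains the minimax rate wherever the empirical score does not.

**Minimax estimation (Theorem 1 and Corollary 4).** We remove the logarithm from the bound for the empirical score. We prove that this score is a minimax estimator whenever $m\ge K^c$ or $n\gtrsim K\log^2K\max\{m,\log K\}$. For a fixed budget, we also construct an estimator that is consistent with $o(K)$ observations, at the optimal threshold.

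## 2 Related Work

Binary smooth calibration can be estimated at the parametric rate and tested efficiently (Błasiok et al., 2023; Hu et al., 2024). Lee et al. (2023) obtain minimax calibration tests for a fixed number of classes under smoothness assumptions. For general classes of tests, the sample-complexity characterizations of Gopalan et al. (2025) and Bun et al. (2026) leave a quadratic gap.

The closest works are Gopalan et al. (2024) and Anonymous (2027). The former gives polynomial-kernel auditors and proves conditional computational hardness by encoding XOR constraints in sparse predictions. We borrow this encoding, and our lower bounds are unconditional. The latter supplies the coordinatewise reduction in Appendix A and the split between gradient and representation error in Appendix B. We are not aware of an earlier determination of minimax rates for this metric.

Several other ideas are adapted from earlier work. Our gradient statistic is a class-weighted kernel calibration statistic in the sense of Widmann et al. (2019). Its weights, and the heavy and light classes in our lower bound, come from closeness testing (Batu et al., 2013; Diakonikolas & Kane, 2016). We use the second moment method (Ingster & Suslina, 2003) and the observation that subcritical spikes of order three have vanishing detection advantage (Perry et al., 2020). Maurer (2016) applies majorizing measures to composite classes. Our sublinear estimator follows the approximation approach of Valiant & Valiant (2011) and Wu & Yang (2019).

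## 3 Problem Formulation

Let $K\ge2$, $n\ge1$, and $1\le m\le K$. A predictor, fixed independently of the audit data, outputs $V\in\Delta^{K-1}$. The label $Y$ is a one-hot vector, and $R=Y-V$ is the residual. The auditor observes $n$ independent copies of $(V,Y)$ from an arbitrary unknown law $P$. We call $P$ *calibrated* if $\mathbb E[Y\mid V]=V$.

The scalar witnesses and the metric are

$$\mathcal H_m=\{v\mapsto\phi(a^\top v):\ \|a\|_\infty\le1,\ \|a\|_2^2\le m,\ \phi:[-1,1]\to[-1,1],\ \mathrm{Lip}(\phi)\le1\},$$

$$\mathrm{psCE}_m(P)=\sup_{w\in\mathcal H_m^K}|\mathbb E\langle R,w(V)\rangle|=\sum_{j=1}^K\sup_{h\in\mathcal H_m}\mathbb E[R_jh(V)]\in[0,2].\tag{1}$$

The choice $m=K$ gives the unrestricted metric. The *empirical score* $\widehat{\mathrm{psCE}}_m$ is (1) evaluated at the empirical law.

The *testing radius* $\alpha^*(n,K,m)$ is the infimum of those $\alpha>0$ for which some possibly randomized test satisfies

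$$\sup_{P\text{ calibrated}}\Pr(\text{reject})+\sup_{P:\ \mathrm{psCE}_m(P)\ge\alpha}\Pr(\text{accept})\le\tfrac13 .$$

An empty supremum is zero, so $\alpha^*\le2$. The *estimation risk* is

$$\varepsilon^*(n,K,m)=\inf_{\widehat T}\sup_P\mathbb E|\widehat T-\mathrm{psCE}_m(P)|.$$

Thresholding an estimator at $\alpha/2$ and applying Markov's inequality gives

$$\alpha^*\le12\,\varepsilon^*.\tag{2}$$

Our rates involve

$$\ell=\log\left(e+\frac{\min\{n,K\}^3}{K^2}\right),\qquad r_m=\frac{\log(1+\sqrt{m/\ell})}{\ell}.$$

Since $\ell\ge1$ and $m\ge1$,

$$\frac1{2\ell^{3/2}}\le\frac{\min\{1,\sqrt{m/\ell}\}}{2\ell}\le r_m\le\frac{\sqrt m}{\ell^{3/2}}.\tag{3}$$

The letter $C$ denotes a universal constant that may change between occurrences. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants.

## 4 Estimation Error

We begin with two upper bounds. The first concerns the empirical score, and the second improves on it when observations are scarcer than classes.

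**Theorem 1.** *For every law $P$,*

$$\mathbb E\big|\widehat{\mathrm{psCE}}_m-\mathrm{psCE}_m(P)\big|\le C\sqrt{mK/n}.\tag{4}$$

*Moreover, for every integer $k\ge2$,*

$$\varepsilon^*(n,K,m)\le C\left(\sqrt{\frac mk}+\frac{k^4K}{n\log K}+\frac1{\sqrt n}\right).\tag{5}$$

*Proof.* See Appendix A. □

The estimator in (5) scores only classes that have at least $k$ observations. It weights these scores so that they also account for the remaining classes. The argument uses nothing about $\mathcal H_m$ beyond boundedness, symmetry, and uniform convergence within one class.

## 5 When a Gradient Certifies Calibration

Let $\Psi$ be a Hilbert-space feature map for the Laplace kernel

$$\kappa(v,v')=\exp\left(-\frac\ell{20}\|v-v'\|_1\right).$$

Attach a linear head to the predictor, with logits $\log V+W\Psi(V)$. At $W=0$, row $j$ of its population cross-entropy gradient is

$$G_j=-\mathbb E[R_j\Psi(V)].$$

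We use this formula as the definition when $V$ has zero coordinates.

Take three disjoint subsamples $S_0,S_1,S_2$ of size $N=\lfloor\min\{n,K\}/3\rfloor$. For each observation in $S_0$, draw a class from $(Y+V)/2$. Let $N_j$ count the draws of class $j$, and set $w_j=1/(1+N_j)$. With $\widehat G$ and $\widehat G'$ denoting the empirical gradients on $S_1$ and $S_2$, define

$$Z=N^{3/2}\sum_jw_j\langle\widehat G_j,\widehat G_j'\rangle=\frac1{\sqrt N}\sum_{i\in S_1}\sum_{i'\in S_2}\kappa(V_i,V_{i'})\sum_jw_jR_{ij}R_{i'j}.\tag{6}$$

If $N=0$ or $\min\{n,K\}^3<K^2$, set $Z=0$. Computing $Z$ takes $O(KN^2)$ operations and does not involve $m$.

**Theorem 2.** *For every law $P$, there is an event of probability at least $0.9$ on which, simultaneously for all $1\le m\le K$,*

$$\mathrm{psCE}_m(P)\le C\,r_m\sqrt{1+\max\{Z,0\}}.\tag{7}$$

*If $P$ is calibrated, then $Z\le65$ on this event.*

*Proof.* See Appendix B. □

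A calibrated predictor thus receives a certificate of order $r_m$. The proof shows that $r_m$ bounds the representation error at a coefficient budget small enough to tolerate the sampling noise in the gradient.

## 6 Minimax Limits of Auditing

Our main result is that no procedure improves on both of the preceding audits by more than a constant factor.

**Theorem 3.** *For all $K\ge2$, $n\ge1$, and $1\le m\le K$,*

$$\alpha^*(n,K,m)\asymp\min\left\{1,\ \sqrt{mK/n},\ r_m\right\}.\tag{8}$$

*The lower bound holds for predictions with strictly positive coordinates. For $n\ge K$, it holds even if the auditor knows the law of $V$.*

*Proof.* See Appendix C. □

**Why two scales are needed.** Each class chooses its own witness, so each pair of classes can hide its own miscalibration pattern. A third-order parity on about $n/K$ hidden signs cannot be learned from the observations of one pair. An auditor can nevertheless accumulate a small advantage across all pairs.

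We suppress this advantage by multiplying each pattern by a second parity, which we call a *mask*. Both parities fit in a single cosine of a single projection. Their costs in the budget $m$ add, while their overlaps multiply. The two costs produce the two nontrivial terms in (8).

**Corollary 4.** *Let $\ell_K=\log(e+K)$.*

1. *If $n\ge K\ell_K^2\max\{m,\ell_K\}$, then $\varepsilon^*\asymp\alpha^*\asymp\min\{1,\sqrt{mK/n}\}$, and the empirical score attains this rate. The same holds for every $n$ if $m\ge K^c$, with constants depending only on $c>0$.*
2. *For all parameters, the empirical score is minimax within a factor $C\ell_K^{3/2}$.*
3. *Fix $m$ and let $K\to\infty$. Then $\alpha^*\to0$ if and only if $n/K^{2/3}\to\infty$, and $\varepsilon^*\to0$ if and only if $n\log K/K\to\infty$.*

*Proof.* See Appendix C.5. □

Table 1: Consequences of Theorem 3 for large $K$. Constants may depend on the fixed exponent $c>0$.

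| Budget | Sample size | Order of testing radius | Optimal audit |
|---|---|---|---|
| $m=1$ | $n\le K^{2/3}$ | $1$ | Trivial |
| $m=1$ | $K^{2/3}\le n\le K$ | $\log^{-3/2}(e+n^3/K^2)$ | Gradient |
| $m=1$ | $K\le n\le K\log^3K$ | $\log^{-3/2}K$ | Gradient |
| $m=1$ | $n\ge K\log^3K$ | $\sqrt{K/n}$ | Empirical score |
| $m\ge K^c$ | Every $n$ | $\min\{1,\sqrt{mK/n}\}$ | Empirical score |

## 7 Discussion and Conclusion

The empirical score and one cross-entropy gradient together attain the minimax testing rate for projected smooth calibration. Where the gradient audit is the better one, its representation error is an information-theoretic limit, and no other features or nonlinear statistics improve its order. The projection budget matters greatly. Moving from a fixed budget to the unrestricted metric raises the cost of testing at small constant accuracy from $K^{2/3}$ to $K^2$.

The testing problem is settled for all parameters. For estimation, we have not determined the exact rate when $m$ is subpolynomial in $K$ and $n<K\ell_K^2\max\{m,\ell_K\}$. In that range our bounds can differ by a factor of order $\ell_K^{3/2}$. We also make no efficiency claim for the estimators of Theorem 1.

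## APPENDIX GUIDE

| Appendix | Purpose |
|---|---|
| A | The empirical score and the sublinear estimator. |
| B | Laplace-feature approximation and the gradient certificate. |
| C | The masked parity construction and the minimax rates. |

Auxiliary symbols are local to each appendix.

## A PROOFS OF THE ESTIMATION BOUNDS

### A.1 Witness complexity without a logarithm

For a bounded set $T\subset\mathbb R^n$, let

$$\gamma(T)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\,\mathrm{dist}_2(t,T_k),$$

where the infimum is over subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. Let $g$ be a standard Gaussian vector and $\sigma$ a vector of independent fair signs. The generic chaining bound and the majorizing measure theorem (Talagrand, 2014, Chapter 2) state that

$$\mathbb E\sup_{t\in T}\langle\sigma,t\rangle\le C\gamma(T),\qquad\gamma(T)\le C\,\mathbb E\sup_{t\in T}\langle g,t\rangle .$$

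**Lemma A.1.** *For $v_1,\dots,v_n\in\Delta^{K-1}$ and $c\in\mathbb R^n$,*

$$\mathbb E\sup_{h\in\mathcal H_m}\sum_i\sigma_ic_ih(v_i)\le C\sqrt m\,\|c\|_2 .$$

*Proof.* Assume $\|c\|_2=1$. Let $T$ consist of the vectors $(c_ia^\top v_i)_i$ for admissible directions $a$. Its Gaussian width is at most $\sqrt m\,\mathbb E\|\sum_ig_ic_iv_i\|_2\le\sqrt m$. Hence there are sets $T_k$ whose chaining sum is at most $C\sqrt m$. Choose one admissible direction for each point of $T_k$.

The outer functions have sup-norm entropy at most $C/\epsilon$ at radius $\epsilon$. They therefore have internal nets $\Phi_k$ of size at most $2^{2^k}$ and radius $C2^{-k}$.

Let $U=\{(c_ih(v_i))_i:h\in\mathcal H_m\}$ and $U_0=\{0\}$. Form $U_{k+1}\subset U$ by combining the directions for $T_k$ with the functions in $\Phi_k$, so that $|U_{k+1}|\le2^{2^{k+1}}$. If $u\in U$ and $t\in T$ come from the same direction, the Lipschitz property gives

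$$\mathrm{dist}_2(u,U_{k+1})\le\mathrm{dist}_2(t,T_k)+C2^{-k}.$$

Since $\|u\|_2\le1$, summing yields $\gamma(U)\le C(1+\sqrt m)\le C\sqrt m$. □

*Proof of (4).* Apply symmetrization to each summand of (1), and then Lemma A.1 with $c_i=R_{ij}$. The expected error is at most

$$\frac{C\sqrt m}n\,\mathbb E\sum_j\Big(\sum_iR_{ij}^2\Big)^{1/2}\le\frac{C\sqrt m}n\sqrt{2Kn},$$

by Cauchy–Schwarz and $\|R\|_2^2\le2$. □

### A.2 Accounting for rarely observed classes

**Lemma A.2.** *Let $k\ge2$, and let $D\ge1$ be odd. There is a function $\beta$ on the nonnegative integers such that $\beta(N)=N$ for $N<k$, $\|\beta\|_\infty\le e^{C_1k^2D}$ for a universal $C_1$, and*

$$0\le\mathbb E\,\beta(\mathrm{Poi}(\lambda))\le4k^2/D\qquad\text{for all }\lambda\ge0 .$$

*Proof.* Put $A=4kD$ and $x=\lambda/A$. With $T_D$ the Chebyshev polynomial, define

$$p(x)=\frac{1-T_D(1-2x)}{2D^2x},\qquad\psi(\lambda)=e^{-\lambda/k}p(x),\qquad g(\lambda)=\lambda\big(1-(1-\psi(\lambda))^k\big).$$

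The polynomial $p$ has degree $D-1$ and satisfies $p(0)=1$. For $x=\sin^2\theta$, it equals $\sin^2(D\theta)/(D^2\sin^2\theta)$. For $x>1$, oddness of $D$ gives

$$0\le\tfrac12\big(1-T_D(1-2x)\big)\le(4x)^D\le e^{\lambda/k}.$$

Thus $0\le\psi\le\min\{1,1/(D^2x)\}$ on the half-line, and $0\le g\le k\lambda\psi\le4k^2/D$.

The coefficients of $T_D(1-2x)$ alternate in sign, so the absolute coefficients of $p$ sum to at most $T_D(3)\le6^D$. It follows that $g$ is a linear combination of terms $x^se^{-i\lambda/k}$, with $s\le kD$ and $1\le i\le k$, whose absolute coefficients sum to at most $A2^k6^{kD}$.

For $N\sim\mathrm{Poi}(\lambda)$, such a term is the expectation of

$$A^{-s}s!\binom Ns(1-i/k)^{N-s},$$

which is understood to be zero for $N<s$. Binomial probabilities are at most one, so this expression is at most $A^{-s}s!\,k^s\le k^{kD}$. Combining these estimators gives $\beta$ with mean $g(\lambda)$ and

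$$\|\beta\|_\infty\le A2^k(6k)^{kD}\le e^{C_1k^2D}.$$

Finally, $\mathbb E[N-\beta(N)]=\lambda(1-\psi)^k=O(\lambda^{k+1})$ as $\lambda\to0$. Comparing power series shows that $\beta(N)=N$ for $N\le k$. □

*Proof of (5).* Attach an independent fair sign $S$ to each observation. Let $J$ be the class of $Y$ if $S=1$, and draw $J$ from $V$ if $S=-1$. Write $q_j=\Pr(J=j)$, and ignore classes with $q_j=0$. Then

$$\mathrm{psCE}_m(P)=2\sum_jq_js_j,\qquad s_j=\sup_{h\in\mathcal H_m}\mathbb E[Sh(V)\mid J=j]\in[0,1].$$

Suppose first that the sample size is Poisson with mean $n'=n/4$. The class counts $N_j\sim\mathrm{Poi}(n'q_j)$ are independent. Realize the pairs $(S,V)$ in class $j$ as the first $N_j$ terms of an independent i.i.d. sequence. Let $\widehat s_j\in[0,1]$ be the empirical version of $s_j$ on the first $k$ terms of that sequence. Symmetrization and Lemma A.1 give $\mathbb E|\widehat s_j-s_j|\le C\sqrt{m/k}$.

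Define

$$\widehat T=\frac2{n'}\sum_j\big(N_j-\beta(N_j)\big)\widehat s_j .$$

This is observable because the weight vanishes when $N_j<k$. By independence,

$$\mathbb E\Big|\frac2{n'}\sum_jN_j\widehat s_j-\mathrm{psCE}_m(P)\Big|\le C\sqrt{\frac mk}+\frac2{\sqrt{n'}} .$$

Bounding the mean and standard deviation of the remaining sum gives

$$\mathbb E\Big|\sum_j\beta(N_j)\widehat s_j\Big|\le\frac{4k^2K}D+\sqrt K\,\|\beta\|_\infty .$$

Choose the largest odd $D$ with $e^{C_1k^2D}\le K^{1/4}$. The last bound is then at most $Ck^4K/\log K$. If no such $D$ exists, then $\log K\le4C_1k^2$, and we use $\beta(N)=N\mathbf 1\{N<k\}$. In that case the sum is at most $Kk\le Ck^4K/\log K$.

To use a sample of fixed size $n$, draw the Poisson size, output zero if it exceeds $n$, and otherwise clip $\widehat T$ to $[0,2]$. The overflow probability is at most $4/(9n)$ by Chebyshev's inequality. □

## B PROOF OF THE GRADIENT CERTIFICATE

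### B.1 Representing witnesses with Laplace features

Put $\lambda=\ell/10$. For $t\in[0,1]$ and $v\in\Delta^{K-1}$, define

$$\psi(t)=\big(1,\ s\mapsto\sqrt\lambda\,e^{\lambda s/2}\mathbf 1\{s\le t\}\big)\in\mathbb R\oplus L^2[0,1],\qquad\Psi(v)=e^{-\lambda/2}\bigotimes_{j=1}^K\psi(v_j).$$

We have $\langle\psi(t),\psi(t')\rangle=e^{\lambda\min\{t,t'\}}$ and $\sum_j\min\{v_j,v_j'\}=1-\|v-v'\|_1/2$. Hence $\Psi$ is a feature map for $\kappa$, and $\|\Psi(v)\|=1$.

**Lemma B.1.** *For every $h\in\mathcal H_m$, there is a vector $A$ with*

$$\sup_{v\in\Delta^{K-1}}|h(v)-\langle A,\Psi(v)\rangle|\le Cr_m,\qquad\|A\|\le Cr_me^{\ell/4}.$$

*Proof.* Set $J=\lfloor1/(1000r_m)\rfloor$ and $d=10J$. If $J=0$, take $A=0$. Otherwise $1/J\le2000r_m$.

Write $h(v)=\phi(a^\top v)$, and extend $\phi$ by reflection to a 1-Lipschitz function of period four. By Jackson's theorem (DeVore & Lorentz, 1993, Chapter 7), such a function is within $C/J$, uniformly, of a trigonometric polynomial $\sum_{|k|\le J}c_ke^{\mathrm i\pi kt/2}$. This polynomial is uniformly bounded, so $\sum_k|c_k|\le CJ$. It remains to represent the functions $e^{\mathrm iu^\top v}$ with $u=\pi ka/2$. These frequencies satisfy

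$$\|u\|_\infty\le d/6,\qquad\|u\|_2^2\le md^2/36 .$$

We temporarily allow complex coefficients and extend the pairing bilinearly. Let

$$g_0=(1,0),\qquad g_j=\big(0,\ s\mapsto\mathrm iu_j\lambda^{-1/2}e^{\mathrm iu_js-\lambda s/2}\big).$$

Then $\langle g_j,\psi(t)\rangle=e^{\mathrm iu_jt}-1$ and $\|g_j\|^2\le u_j^2/\lambda^2$. For $I\subset[K]$, let $g_I$ be the tensor with factor $g_j$ at each $j\in I$ and $g_0$ elsewhere. These tensors are mutually orthogonal. Define $A_u=e^{\lambda/2}\sum_{|I|\le d}g_I$, so that

$$\langle A_u,\Psi(v)\rangle=\sum_{|I|\le d}\ \prod_{j\in I}(e^{\mathrm iu_jv_j}-1).$$

The sum over all $I$ equals $e^{\mathrm iu^\top v}$. On the simplex, $\sum_j|e^{\mathrm iu_jv_j}-1|\le\|u\|_\infty$. The omitted terms therefore contribute at most

$$\sum_{k>d}\frac{(d/6)^k}{k!}\le2^{-d}.$$

For the norm, we use $\sum_{k\le d}x^k/k!\le(1+ex/d)^d$. This follows termwise from $\binom dk\ge(d/k)^k$ and $k!\ge(k/e)^k$. Orthogonality gives

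$$\|A_u\|^2\le e^\lambda\sum_{k\le d}\frac{(\|u\|_2^2/\lambda^2)^k}{k!}\le e^\lambda\left(1+\frac{md}{\lambda^2}\right)^d.$$

Put $y=\sqrt{m/\ell}$. Then $d\le\ell/(100\log(1+y))$, and

$$\frac{md}{\lambda^2}\le\frac{y^2}{\log(1+y)}\le y(1+y).$$

Since $1+y+y^2\le(1+y)^2$, we obtain $\|A_u\|^2\le e^{\ell/10+\ell/50}$.

Take $A=\mathrm{Re}\sum_kc_kA_{\pi ka/2}$. Its approximation error is at most $C/J+CJ2^{-10J}\le Cr_m$. Its norm is at most $Ce^{0.06\ell}/r_m$. By (3), $r_m^{-2}\le4\ell^3$, so this is at most $Cr_me^{\ell/4}$. □

Apply Lemma B.1 to each summand of (1). Since $\|R\|_1\le2$,

$$\mathrm{psCE}_m(P)\le Cr_m\Big(1+e^{\ell/4}\sum_j\|G_j\|\Big).\tag{B.1}$$

### B.2 Estimating the gradient norm

*Proof of Theorem 2.* In the cases where $Z$ was set to zero, $\ell<2$. Then $r_m\ge1/6$ by (3), and the claim follows from $\mathrm{psCE}_m\le2$. In the remaining cases, $N\ge\min\{n,K\}/5$ and $e^\ell\le(e+1)\min\{n,K\}^3/K^2$. Hence

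$$KN^{-3/2}\le Ce^{-\ell/2}.\tag{B.2}$$

Let $q=\mathbb E(Y+V)/2$. Since $N_j\sim\mathrm{Bin}(N,q_j)$, we have $q_j\mathbb Ew_j^2\le q_j\mathbb Ew_j\le1/N$. By Markov's inequality,

$$\sum_jw_j^2q_j^2\le20/N$$

with probability at least $0.95$. Condition on weights satisfying this bound.

Consider the Hilbert-space random vector $\xi=(\sqrt{w_j}R_j\Psi(V))_j$ and an independent copy $\xi'$. We have $\sum_j|R_jR_j'|\le2$ and $\mathbb E|R_j|\le2q_j$. Cauchy–Schwarz therefore gives

$$\mathbb E\langle\xi,\xi'\rangle^2\le2\sum_jw_j^2(\mathbb E|R_j|)^2\le160/N .$$

The left side is the squared Hilbert–Schmidt norm of the second-moment operator of $\xi$. That operator dominates the covariance $\Sigma$, so $\|\Sigma\|_{\mathrm{op}}\le\|\Sigma\|_{\mathrm{HS}}\le13/\sqrt N$.

Put $T=N^{-3/2}Z$, $\sigma=13N^{-3/2}$, and $\theta=\|\mathbb E\xi\|^2=\sum_jw_j\|G_j\|^2$. The statistic $T$ is the inner product of two independent sample means of $\xi$. Consequently,

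$$\mathbb ET=\theta,\qquad\mathrm{Var}\,T=\frac{\|\Sigma\|_{\mathrm{HS}}^2}{N^2}+\frac2N\langle\mathbb E\xi,\Sigma\,\mathbb E\xi\rangle\le\sigma^2+2\sigma\theta .$$

With conditional probability at least $0.96$,

$$|T-\theta|\le5\sqrt{\sigma^2+2\sigma\theta}\le30\sigma+\theta/2 .\tag{B.3}$$

The two events hold together with probability at least $0.9$. If $P$ is calibrated, then $\theta=0$, and the first inequality in (B.3) gives $Z\le65$.

In general, (B.3) gives $\theta\le2T+60\sigma$. Also $\sum_jw_j^{-1}=K+N\le2K$. Cauchy–Schwarz and (B.2) now imply

$$\Big(\sum_j\|G_j\|\Big)^2\le2K\theta\le Ce^{-\ell/2}\big(1+\max\{Z,0\}\big).$$

Substituting in (B.1) proves (7). Neither event depends on $m$. □

## C PROOF OF THE MINIMAX RATES

Write $\rho$ for the right side of (8). The bounds $\alpha^*\le2$ and $\alpha^*\le C\sqrt{mK/n}$ follow from the definition, (2), and (4). By Theorem 2, rejecting when $Z>65$ gives $\alpha^*\le Cr_m$. It remains to prove $\alpha^*\gtrsim\rho$.

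We use the standard fact that the two errors of any test between laws $\mathbb P_0$ and $\mathbb P_1$ sum to at least

$$1-\tfrac12\sqrt{\chi^2(\mathbb P_1\|\mathbb P_0)}.\tag{C.1}$$

### C.1 Preliminary reductions

*Strict positivity.* Given a construction, replace $V$ by $(1-\epsilon)V+\epsilon\mathbf 1/K$, and replace $Y$ by a uniform label with probability $\epsilon$. This randomization preserves calibration and cannot help the auditor. Each scalar witness changes by at most $2\epsilon$, so the new error is at least $(1-\epsilon)(\mathrm{psCE}_m-4\epsilon)$. Since $\epsilon$ is arbitrary, we may use predictions with zero coordinates.

*Few classes.* Fix a sufficiently large universal $K_0$. For $K<K_0$, take $V=(1/2,1/2,0,\dots,0)$. Compare $\mathbb EY=V$ with $\mathbb EY=V+(e_1-e_2)/(4\sqrt n)$. The latter has error $1/(2\sqrt n)$, and the two samples satisfy $\chi^2\le e^{1/4}-1$. Thus $\alpha^*\ge1/(2\sqrt n)\ge\rho/(2K_0)$.

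*Large budgets.* Assume now that $K\ge K_0$. Replacing $m$ by $\min\{m,K/K_0\}$ cannot increase $\alpha^*$. By concavity of $\log(1+y)$, it decreases $\rho$ by a factor of at most $\sqrt{K_0}$. We may therefore assume $1\le m\le K/K_0$.

### C.2 A masked parity in each pair of classes

Set

$$L=\lfloor K/4\rfloor,\qquad M=\left\lceil\tfrac1{24}\min\{n/K,K\}\right\rceil .$$

For $n>K^2$, set $b=d=1$. For $n\le K^2$, set

$$b=1+\lceil m/\ell\rceil,\qquad d=\lceil(\ell+64)/\log b\rceil .$$

In the latter case, $b^d\ge e^{\ell+64}$, $d\le95\ell$, and $db\le95(2\ell+m)$. Moreover,

$$\max\big\{d,\sqrt{d^3b/m}\big\}\le C\max\{1,1/r_m\}.\tag{C.2}$$

Indeed, if $m\le\ell$, the left side is at most $C\ell^{3/2}/\sqrt m\le C/r_m$ by (3). If $m>\ell$, it is at most $Cd$, and $\log b\ge\log(1+\sqrt{m/\ell})$ gives $d\le1+65/r_m$.

For $K_0$ large, we have $L\ge K/5$, $3M\le K/4$, and $db\le K/4$. We can therefore reserve three disjoint groups of classes:

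- $L$ *label pairs*, with basis vectors $e_{j,+}$ and $e_{j,-}$;
- three *signal blocks* of size $M$, with basis vectors $e'_{t,x}$;
- $d$ *mask blocks* of size $b$, with basis vectors $e''_{t,y}$.

An observation is generated from a pair index $J\in[L]$, an independent uniform address $z=(x,y)\in[M]^3\times[b]^d$, and a sign $S$. The prediction is

$$V=\frac14(e_{J,+}+e_{J,-})+\frac1{12}\sum_{t=1}^3e'_{t,x_t}+\frac1{4d}\sum_{t=1}^de''_{t,y_t}.\tag{C.3}$$

With probability $1/2$, the label is $e_{J,S}$. Otherwise it is drawn from the probability vector equal to twice the last two terms of (C.3). Hence

$$\mathbb E[Y-V\mid J,z]=\tfrac14\mathbb E[S\mid J,z]\,(e_{J,+}-e_{J,-}).\tag{C.4}$$

We reveal $(J,z,S)$ to the auditor, which can only make testing easier.

Under the null, $S$ is an independent fair sign, so the predictor is calibrated. Under the alternative, assign independent fair signs $\sigma_{jt}(x)$ and $\tau_{jt}(y)$ to the block coordinates, separately for each $j$. Define

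$$f_j(z)=\prod_{t=1}^3\sigma_{jt}(x_t)\prod_{t=1}^d\tau_{jt}(y_t).$$

For an amplitude $\gamma\in(0,1]$ and a set of *active* pairs, let $\mathbb E[S\mid J=j,z]=\gamma f_j(z)$ when $j$ is active. For other pairs, $S$ remains fair.

**Lemma C.1.** *For every choice of signs, the alternative satisfies*

$$\mathrm{psCE}_m\ge\frac{\gamma\Pr(J\text{ is active})}{2\omega},\qquad\omega=\max\left\{12\pi,\ 4\pi d,\ \pi\sqrt{\frac{432M+16d^3b}m}\right\}.$$

*Proof.* Let $a_j$ equal $12\pi/\omega$ on signal coordinates with $\sigma_{jt}(x)=-1$. Let it equal $4\pi d/\omega$ on mask coordinates with $\tau_{jt}(y)=-1$, and zero elsewhere. The choice of $\omega$ ensures $\|a_j\|_\infty\le1$ and $\|a_j\|_2^2\le m$.

By (C.3), $\omega a_j^\top V$ is $\pi$ times the number of negative factors in $f_j(z)$. The function $h_j(v)=\cos(\omega a_j^\top v)/\omega$ therefore belongs to $\mathcal H_m$ and satisfies $h_j(V)=f_j(z)/\omega$. Use $h_j$ for class $(j,+)$, $-h_j$ for class $(j,-)$, and zero for all remaining classes. The claim follows from (C.4). □

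Let $Q=\mathbb E_z[f_j(z)f_j'(z)]$ be the overlap of two independent draws of $f_j$. It is a product of independent averages of fair signs: three averages of $M$ signs and $d$ averages of $b$ signs. In particular, $Q$ is symmetric and $|Q|\le1$.

An average $U$ of $M$ fair signs satisfies both $\mathbb EU^{2k}\le(2k-1)!!/M^k$ and $\mathbb EU^{2k}\le1/M$ for $k\ge1$. Apply the first bound to two signal factors and the second to every other factor. Since $((2k-1)!!)^2\le(2k)!$,

$$\mathbb EQ^{2k}\le\frac{(2k)!}{M^{2k}}\cdot\frac1{Mb^d}.\tag{C.5}$$

### C.3 At least as many observations as classes

Suppose $n\ge K$. Let $J$ be uniform, make every pair active, and set $\gamma^2=MK/(100n)\le1$. The law of $V$ is then the same under the null and every alternative.

One observation has likelihood ratio $1+\gamma Sf_J(z)$. Let $t=n\gamma^2/L\le M/20$, and let $Q_1,\dots,Q_L$ be independent copies of $Q$. For the mixture over all signs,

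$$1+\chi^2=\mathbb E\Big(1+\frac{\gamma^2}L\sum_jQ_j\Big)^n\le(\mathbb Ee^{tQ})^L .$$

Symmetry and (C.5) give

$$\mathbb Ee^{tQ}\le1+\frac1{Mb^d}\sum_{k\ge1}20^{-2k}=1+\frac1{399\,Mb^d}.$$

If $n\le K^2$, then $b^d\ge e^\ell\ge K$. If $n>K^2$, then $M\ge K/24$. In both cases $L/(Mb^d)\le6$, so $\chi^2\le e^{6/399}-1$. By (C.1), every test has total error greater than $0.9$.

It remains to evaluate Lemma C.1. For $n\le K^2$, we have $\gamma^2\ge1/2400$ and $M\le2n/K$. By (C.2),

$$\omega\le C\max\big\{1,\sqrt{n/(mK)},1/r_m\big\}=C/\rho .$$

For $n>K^2$, we have $\gamma\gtrsim K/\sqrt n$ and $\omega\le C\sqrt{K/m}$. In either case every alternative has $\mathrm{psCE}_m\gtrsim\rho$, as required.

### C.4 Fewer observations than classes

Suppose $u=n/K<1$, so that $M=1$, and take $\gamma=1$. Under both hypotheses, declare each pair *heavy* independently with probability $u/2$, and *light* otherwise. Give heavy pairs intensity $\lambda_j=20$ and light pairs intensity $\lambda_j=20u$. Set

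$$\Lambda=\sum_j\lambda_j\ge20uL\ge4n,\qquad\Pr(J=j)=\lambda_j/\Lambda .$$

Under the alternative, exactly the light pairs are active.

*Separation.* By Markov's inequality, there are at most $10uL$ heavy pairs with probability at least $0.95$. By Chebyshev's inequality, there are at most $3L/4$ with probability at least $0.95$, provided $L\ge80$. When both events hold, the light intensity is at least $5uL$ and the heavy intensity is at most $200uL$. Thus $\Pr(J\text{ is active})\ge1/41$. With probability at least $0.9$, Lemma C.1 and (C.2) give

$$\mathrm{psCE}_m\ge\alpha_0:=\frac1{82\omega}\gtrsim\min\{1,r_m\}\ge\rho .$$

*Indistinguishability.* Give the auditor an unordered sample of size $\mathrm{Poi}(\Lambda)$. After averaging over the construction, the data of different pairs are independent.

Under the null, a pair contributes $k$ observations with probability

$$\pi_k\ge\frac u2\,e^{-20}\frac{20^k}{k!},$$

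and their addresses and signs are uniform. Under the alternative, the density of these observations relative to the uniform law is $\pi_k+\nu_k(\mathcal L_k-1)$, where

$$\nu_k=\Big(1-\frac u2\Big)e^{-20u}\frac{(20u)^k}{k!},\qquad\mathcal L_k=\mathbb E_f\prod_{i=1}^k\big(1+S_if(z_i)\big).$$

Under the uniform law, $\mathbb E(\mathcal L_k-1)^2=\mathbb E(1+Q)^k-1$. By symmetry this vanishes for $k\le1$. For $k\ge2$, it is at most $2^k\mathbb EQ^2=2^kb^{-d}$. The divergence for one pair is therefore at most

$$\sum_{k\ge2}\frac{\nu_k^2}{\pi_k}2^kb^{-d}\le2e^{20}b^{-d}\sum_{k\ge2}\frac{40^ku^{2k-1}}{k!}\le2e^{60}u^3b^{-d}.$$

We have $L\le K/4$, $Ku^3\le e^\ell$, and $b^d\ge e^{\ell+64}$. Taking the product over pairs gives $\chi^2\le\exp(e^{-4})-1$. By (C.1), every test between the two Poisson mixtures has total error greater than $0.9$.

*Fixed sample size.* Suppose a test using $n$ observations had total error at most $1/3$ at separation $\alpha_0$. Randomly order the Poisson sample and apply this test to its first $n$ points. Conditional on the construction and on having enough points, these are i.i.d. from the constructed law. Also,

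$$\Pr(\mathrm{Poi}(\Lambda)<n)\le4^{n-1}e^{-3\Lambda/4}\le e^{-3}<0.05 .$$

The resulting test between the mixtures would have total error at most $1/3+2(0.05)+0.1<0.9$, a contradiction. Hence $\alpha^*\ge\alpha_0\gtrsim\rho$. This completes the proof of Theorem 3. □

### C.5 Consequences for estimation

*Proof of Corollary 4.* Equations (2), (4), and (8) give

$$\rho\lesssim\alpha^*\lesssim\varepsilon^*\lesssim\min\{1,\sqrt{mK/n}\},$$

and the empirical score attains the last bound.

If $n\ge K\ell_K^2\max\{m,\ell_K\}$, then $\ell=\ell_K$, and (3) gives $\sqrt{mK/n}\le2r_m$. If $m\ge K^c$, then $\ell\le\ell_K$ gives

$$r_m\ge\ell_K^{-1}\log\big(1+\sqrt{K^c/\ell_K}\big).$$

The right side is positive and tends to $c/2$, so it is bounded below in terms of $c$ alone. This proves part 1. Part 2 follows from $r_m\ge1/(2\ell_K^{3/2})$.

For part 3, the testing statement follows directly from (8). If $n\log K/K\to\infty$, then (5), with $k\to\infty$ sufficiently slowly, gives $\varepsilon^*\to0$.

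For the converse, take the constant prediction $V=\mathbf 1/K$, for which $\mathrm{psCE}_m=\|\mathbb EY-\mathbf 1/K\|_1$. We use the following known bound (Valiant & Valiant, 2011; Jiao et al., 2018). For every fixed $A>0$, the minimax squared error of estimating the $\ell_1$ distance to the uniform distribution from $\lceil AK/\log K\rceil$ draws stays bounded away from zero as $K\to\infty$.

Estimators may be clipped to $[0,2]$, so the same holds for absolute error. Thus $\varepsilon^*$ stays bounded away from zero along any subsequence on which $n\log K/K$ is bounded. □
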